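# How Much Lenience Is Enough? Exact Escape Thresholds for Lenient Q-Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A lenient learner rates each action by the best of $N$ rewards. This paper determines how large $N$ must be for lenient Boltzmann Q-learners at low temperature $\tau$ to reach the optimal payoff of a cooperative game from every initial condition. We work with the replicator dynamics model of Panait, Tuyls and Luke. For any number of agents, the threshold is $\exp((\lambda^\star+o(1))/\tau)$, where $\lambda^\star$ is a combinatorial quantity computed from the payoffs. For two agents, $\lambda^\star$ equals Hajek's critical depth $d^\star$, the constant that governs simulated annealing. For three or more agents it can be arbitrarily smaller. In every two-agent game with $d^\star>0$ we find the threshold up to a factor $1+o(1)$. It equals $\kappa f(\tau)e^{d^\star/\tau}$, where $\kappa$ is determined explicitly and $f(\tau)$ is one of $\tau$, $1$ and $\ln(1/\tau)$. All three cases occur. In the Climb domain the threshold is asymptotic to $\tau e^{7/\tau}/(11e)$.

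**Keywords:** multiagent learning, lenience, Q-learning, evolutionary game theory, simulated annealing, metastability

## 1. Introduction

Agents that learn independently from a shared reward often settle on a poor joint action (Claus and Boutilier, 1998). An action that belongs to the optimum may earn little with most partners, so a learner that averages its rewards abandons it. Wiegand (2004) named this pathology relative overgeneralization. A standard remedy is lenience, in which agents disregard their lower rewards (Panait et al., 2008; Wei and Luke, 2016; Palmer et al., 2018).

Panait et al. (2008) gave evolutionary game theory (EGT) models for agents that keep only the best of $N$ rewards. For cooperative coevolution with a unique optimum, they proved that a large enough $N$ leads to the optimum from most initial conditions. For Q-learning, they computed basins of attraction in two games and found that the suboptimal basins shrink as $N$ grows from 1 to 7. This paper asks the next question: *at what level of lenience do those basins disappear?*

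Other analyses leave this question open. The guarantee of Lauer and Riedmiller (2000) concerns learners that never forget their best reward, which corresponds to unlimited lenience. Kianercy and Galstyan (2012) and Leonardos and Piliouras (2022) study the effect of temperature when $N=1$. Zhang et al. (2025) and Li (2026) model optimism by exponential averages, and Li finds the optimism needed in a stag hunt from a given initial policy. We know of no earlier threshold for the lenient Q-learning model.

To see what the answer should look like, suppose that two agents have settled on a joint action worth $v$. An action whose Q-value is $v-\delta$ is tried with probability about $e^{-\delta/\tau}$, so the teammate meets it within $N$ trials when $\delta<\tau\ln N$. The teammate then raises its opinion of the good replies to that action. Some of these become frequent enough to be met in turn, and so on. The agents thus explore everything that can be reached without dropping more than $\tau\ln N$ below $v$. Simulated annealing explores the same region in $N$ steps.

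The analysis confirms this picture for two agents and corrects it for larger teams, which can cross valleys that annealing must descend. The main difficulty is that the picture assumes the agents settle in the first place, and the usual potential function argument applies only to $N=1$. We replace it with a monotonicity property that emerges at low temperature. A finer argument then gives the exact prefactor for two agents, with no assumption about ties among the payoffs.

Section 2 describes the model and recalls the notion of depth. Section 3 introduces the corresponding notion for lenient learners. Section 4 finds the exponential rate of the threshold for any number of agents, and Section 5 finds the prefactor for two. Section 6 discusses the results and their limits.

## 2. Background

Section 2.1 describes the learning algorithm, Section 2.2 its formal model, and Section 2.3 the relevant result on annealing.

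### 2.1 Lenient Multiagent Q-Learning

There are $k\ge2$ agents with disjoint finite action sets $A_1,\dots,A_k$. Let $I$ be the union of these sets and $S$ their product. A joint action $s\in S$ pays $a(s)$ to every agent. The largest and smallest payoffs are $a^\star$ and $a_{\min}$, and we assume $R=a^\star-a_{\min}>0$.

Each action $i\in A_p$ has a value $Q_i$, and agent $p$ selects it with probability

$$x_i=\frac{e^{Q_i/\tau}}{\sum_{j\in A_p}e^{Q_j/\tau}}.$$

A *batch* for $i$ consists of $N$ independent plays of $i$ against the teammates' current policies. Let $\hat u_i$ be the largest reward in the batch. In each round, the *sampled algorithm* draws a batch for every action and sets $Q\leftarrow Q+\alpha(\hat u-Q)$, where $0<\alpha\le1$. We place round $m$ at time $m\alpha$ and interpolate linearly.

### 2.2 EGT Model for Lenient Q-Learning

Let $X_i(y)$ be the probability that one play of $i$ pays more than $y$. For every real $b$,

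$$\mathbb E\max(\hat u_i,b)=b+\int_b^\infty\Big(1-\big(1-X_i(y)\big)^N\Big)\,dy. \tag{1}$$

Taking $b=a_{\min}$ gives $u_i(Q)=\mathbb E\hat u_i$. The model is

$$\dot Q_i=u_i(Q)-Q_i. \tag{2}$$

Differentiating the Boltzmann rule turns Equation 2 into

$$\frac{\dot x_i}{x_i}=\frac1\tau\Big(u_i-\sum_{j\in A_p}x_ju_j\Big)+\sum_{j\in A_p}x_j\ln\frac{x_j}{x_i}.$$

For $k=2$ these are Equations 36–39 of Panait et al. (2008), with the learning rate absorbed into time. Every interior solution of those equations arises from Equation 2, by taking $Q(0)=\tau\ln x(0)$. The case $N=1$ is due to Tuyls et al. (2003). The model updates all actions at the same rate, as does the frequency-adjusted algorithm that Bloembergen et al. (2011) designed to match it.

Distances are measured in the maximum norm. The cube $K=[a_{\min},a^\star]^I$ is forward invariant and attracts every trajectory. Inside $K$, trajectories and runs of the sampled algorithm are $R$-Lipschitz in time.

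Fix a number $\theta$ strictly between $a^\star$ and the next largest payoff.

**Definition 1** *A trajectory **succeeds** if $\liminf_{t\to\infty}\max_{i\in A_p}Q_i(t)>\theta$ for every agent $p$, and **fails** otherwise. The **lenience threshold** $N^\star(\tau)$ is the least positive integer such that all trajectories succeed for all $N\ge N^\star(\tau)$.*

If the optimum is unique, actions outside it never earn more than the second largest payoff. Success then implies that, in the long run, the optimum is played with probability $1-e^{-\Omega(1/\tau)}$.

The following notation is used throughout. Let $M_p=\max_{i\in A_p}Q_i$, and define the *deficit* of $i\in A_p$ as $\delta_i=M_p-Q_i$. For a joint action $s$, let

$$D_s=\sum_p\delta_{s_p},\qquad D_s^{-p}=D_s-\delta_{s_p}.$$

The teammates of $p$ play their parts of $s$ with probability between $e^{-D_s^{-p}/\tau}/|S|$ and $e^{-D_s^{-p}/\tau}$. A batch of agent $p$ *contains* $s$ if this happens at least once. For $\eta>0$ it follows that

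$$
\begin{aligned}
D_s^{-p}\le\tau\ln N-\eta&\ \Longrightarrow\ P(\text{the batch misses }s)\le\exp(-e^{\eta/\tau}/|S|),\\
D_s^{-p}\ge\tau\ln N+\eta&\ \Longrightarrow\ P(\text{the batch contains }s)\le e^{-\eta/\tau}.
\end{aligned}\tag{3}
$$

A round of the sampled algorithm is *typical* if none of these unlikely events occurs with $\eta=\sqrt\tau$. The probability of a typical round tends to 1 as $\tau\to0$, uniformly in $Q$ and $N$.

### 2.3 The Depth of a Suboptimal Solution

A *path* is a sequence of joint actions in which each step changes the action of one agent. The *depth* $d(s)$ of a suboptimal joint action is the least $d\ge0$ such that some path leads from $s$ to a strictly better joint action through payoffs of at least $a(s)-d$. The *critical depth* $d^\star$ is the largest depth of a suboptimal joint action.

Hajek (1988) proved that simulated annealing, with temperatures $\tau_t$ decreasing to zero, converges in probability to the set of optima if and only if $\sum_te^{-d^\star/\tau_t}=\infty$. We borrow his definition, but our proofs do not use his theorem.

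## 3. Barriers for Lenient Learners

Consider the two benchmark games of Claus and Boutilier (1998), in the form used by Panait et al. (2008):

$$Climb:\begin{bmatrix}11&-30&0\\-30&7&6\\0&0&5\end{bmatrix},\qquad Penalty:\begin{bmatrix}10&0&-10\\0&2&0\\-10&0&10\end{bmatrix}.$$

In Climb, a best route out of the equilibrium $(2,2)$ has payoffs $7,6,0,11$. Every other suboptimal entry can be improved in one step, so $d^\star=7$. Likewise, $d^\star=2$ in Penalty.

Lenient learners do not move along paths, since they hold values for all actions at once. What confines them is a pattern of deficits that sustains itself.

**Definition 2** *A **barrier of height** $c\ge0$ around $s$ is a vector $\beta\in[0,\infty)^I$, with $\beta_{s_p}=0$ for all $p$, such that for every joint action $r$ and agent $p$,*

$$\sum_{q\ne p}\beta_{r_q}<c\quad\Longrightarrow\quad a(r)\le a(s)-\beta_{r_p}. \tag{4}$$

*The **lenient depth** $\lambda(s)$ is the supremum of the heights of barriers around $s$. Let $\lambda^\star$ be its largest value over suboptimal $s$.*

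For optimal $s$, the vector $\beta=0$ shows that $\lambda(s)=\infty$. A given height $c>0$ can be tested by a finite procedure. Start with $\beta=0$ on the actions of $s$ and $\beta=\infty$ elsewhere, and lower $\beta_{r_p}$ to $a(s)-a(r)$ whenever Implication 4 is violated. Every barrier stays below the current vector, so a barrier exists exactly when no entry becomes negative.

**Theorem 1** *Every suboptimal $s$ satisfies $\lambda(s)\le(k-1)d(s)$, with equality when $k=2$. For every $k\ge3$ and $L\ge1$, there is a game with $\lambda^\star=k-1$ and $d^\star=L$.*

**Proof** Let $d=d(s)$, and suppose that $\beta$ is a barrier of height $c>(k-1)d$. Follow a path from $s$ to a better joint action through payoffs of at least $a(s)-d$. We show by induction that every action used on the path has $\beta\le d$. If a step leads to $r$ by changing the action of $p$, then $\sum_{q\ne p}\beta_{r_q}\le(k-1)d<c$, so $\beta_{r_p}\le a(s)-a(r)\le d$. At the last step this gives $\beta_{r_p}<0$, a contradiction.

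Now let $k=2$ and $0<c\le d(s)$. Regard joint actions as the edges of a bipartite graph on $I$. Let $U$ be the vertex set of the component containing $s$ in the subgraph of edges that pay more than $a(s)-c$. Edges inside $U$ pay at most $a(s)$, because otherwise $d(s)<c$. Edges leaving $U$ pay at most $a(s)-c$. Hence the vector equal to $0$ on $U$ and $c$ elsewhere is a barrier of height $c$.

For the last claim, give each agent two actions, *stay* and *switch*. The payoff is $0$ if nobody switches, $-1$ if exactly one agent does, $1$ if all do, and $-L$ otherwise. The joint action $s$ in which all stay has depth $L$. All other suboptimal joint actions have depth $0$, and hence lenient depth $0$.

Assigning $\beta=1$ to each *switch* gives a barrier of height $k-1$ around $s$. Conversely, a barrier of positive height has $\beta\le1$ on each *switch*, by Implication 4 applied to a single deviation. If its height exceeded $k-1$, Implication 4 would fail at the optimum. ■

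The last example is patterned on the Hamming weight landscapes that Farhi et al. (2002) used to separate quantum from simulated annealing. Lenient agents cross the valley because their independent deviations sometimes coincide, and they discard the rewards from the occasions when they do not.

## 4. Behavior of the EGT Model from Every Initial Condition

The agents have *settled at* $s$ when their values lie in

$$E_s=\{Q:\ Q_{s_p}=M_p=a(s)\text{ for every }p\}.$$

Let $E^\star$ be the union of the sets $E_s$ over optimal $s$. This section shows that every trajectory approximately settles, and identifies where it can do so.

The four lemmas below concern sequences $\tau_n\to0$ and $N_n$ with

$$c_n=\tau_n\ln N_n\to c\in(0,\infty].$$

A *limit path* is a locally uniform limit, on $\mathbb R$ or on $(-\infty,0]$, of time-shifted trajectories in $K$ with these parameters. We also allow limits of runs of the sampled algorithm in $K$, provided that their rounds are typical and $\alpha_n\to0$. By the Arzelà–Ascoli theorem, any such sequence whose domains exhaust the interval has a convergent subsequence. Passing to a differential inclusion in this way is a standard device (Benaïm et al., 2005).

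**Lemma 1** *Along a limit path, for almost every $t$ and every $i\in A_p$,*

$$\max\{a(r):r_p=i,\ D_r^{-p}<c\}\ \le\ \dot Q_i+Q_i\ \le\ \max\{a(r):r_p=i,\ D_r^{-p}\le c\}.$$

**Proof** Fix an interior time $t$ at which $Q$ is differentiable, and call the two bounds at this time $b^-$ and $b^+$. There are $\eta>0$ and an interval around $t$ on which, for large $n$, the following holds along the $n$th trajectory. Each $r$ with $D_r^{-p}(Q(t))<c$ has $D_r^{-p}\le c_n-\eta$, and each $r$ with $D_r^{-p}(Q(t))>c$ has $D_r^{-p}\ge c_n+\eta$.

By Equation 3, $b^--o(1)\le u_i\le b^++o(1)$ on that interval. For typical rounds we have $b^-\le\hat u_i\le b^+$ and $\dot Q_i+Q_i=\hat u_i+O(\alpha_n)$. In either case, integrate over a subinterval, let $n\to\infty$, and differentiate at $t$. ■

Define the *level* of a state as

$$V(Q)=\max\{a(r):D_r<c\}.$$

It is the best payoff that the team produces many times in $N$ plays. The next lemma shows that the joint action attaining the level gains ground until a better one appears.

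**Lemma 2** *Along a limit path, $\dot M_p+M_p\le V$ almost everywhere. If $V\le a(s)$ on $[t_0,t_1]$ and $D_s(t_0)<c$, then $D_s(t_1)\le e^{-(t_1-t_0)}D_s(t_0)$.*

**Proof** A Lipschitz function has derivative zero almost everywhere on each of its level sets. We may therefore restrict attention to times at which Lemma 1 holds, all $Q_i$ and $M_p$ are differentiable, $\delta_i=0$ implies $\dot\delta_i=0$, and $D_r=c$ implies $\dot D_r=0$.

At such a time, let $w=\max\{a(r):D_r\le c\}$. Choose $i\in A_p$ with $\delta_i=0$. Then $D_r^{-p}=D_r$ whenever $r_p=i$, so Lemma 1 gives

$$\dot M_p+M_p=\dot Q_i+Q_i\le w.$$

Let $r$ be any joint action with $D_r\le c$ and $a(r)=w$. If $\delta_{r_p}>0$, then $D_r^{-p}<c$. Lemma 1 then gives $\dot Q_{r_p}+Q_{r_p}\ge w$, and so $\dot\delta_{r_p}\le-\delta_{r_p}$. The last inequality also holds if $\delta_{r_p}=0$. Summing over the agents,

$$\dot D_r\le-D_r.$$

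Since $c>0$, this excludes $D_r=c$. Hence $w=V$, which proves the first claim.

For the second claim, at almost every time in $[t_0,t_1]$ with $D_s<c$ we have $a(s)=V=w$, so $\dot D_s\le-D_s$. Thus $D_s$ cannot return to $c$, and it decays as stated. ■

**Lemma 3** *Suppose that a limit path has $V\le a(s)$ on $(-\infty,t_1]$, and $D_s<c$ at arbitrarily early times. Then $Q(t)\in E_s$ for all $t\le t_1$, and $\lambda(s)\ge c$.*

**Proof** If a bounded Lipschitz function satisfies $\dot g+g\ge b$ almost everywhere on $(-\infty,t_1]$, then $g\ge b$ there. Indeed, $e^t(g-b)$ is nondecreasing and vanishes at $-\infty$. The same holds with both inequalities reversed.

Since $D_s\le kR$, letting $t_0\to-\infty$ in Lemma 2 gives $D_s=0$ on $(-\infty,t_1]$. Thus $M_p=Q_{s_p}$. Lemmas 1 and 2 give $\dot M_p+M_p=a(s)$, so $M_p=a(s)$ and $Q(t)\in E_s$.

Let $\beta_i=\sup_{t\le t_1}\delta_i(t)$. If $\sum_{q\ne p}\beta_{r_q}<c$, Lemma 1 gives $\dot Q_{r_p}+Q_{r_p}\ge a(r)$ almost everywhere on $(-\infty,t_1]$. Hence $Q_{r_p}\ge a(r)$ there, that is, $\beta_{r_p}\le a(s)-a(r)$. So $\beta$ is a barrier of every finite height up to $c$. ■

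Limit paths describe only bounded time windows of the original system. The next lemma transfers the conclusion to its behavior as $t\to\infty$.

**Lemma 4** *Let $\Omega_n$ be the $\omega$-limit set of any trajectory with parameters $(\tau_n,N_n)$. There is a joint action $s$ with $\lambda(s)\ge c$ such that, along a subsequence, $\max_{Q\in\Omega_n}\operatorname{dist}(Q,E_s)\to0$.*

**Proof** Each $\Omega_n$ is a nonempty compact invariant subset of $K$. Pass to a subsequence that converges to a set $\Omega$ in the Hausdorff metric. Every point of $\Omega$ lies on a limit path in $\Omega$, obtained from full orbits in the sets $\Omega_n$. Choose $s$ and a finite $b\in(0,c)$ such that $a(s)=\max_\Omega V$ and $D_s<b$ at some point of $\Omega$.

For large $n$, every orbit in $\Omega_n$ that starts with $D_s\le b$ has $D_s<b$ one time unit later. Otherwise some limit path in $\Omega$ would have $D_s(0)\le b\le D_s(1)$, contrary to Lemma 2. For each such $n$, compactness extends this property to all starting points with $D_s\le b$ in some neighborhood of $\Omega_n$.

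For large $n$, the set $\Omega_n$ contains a point with $D_s<b$. The $n$th trajectory therefore visits $\{D_s<b\}$ after it has entered that neighborhood for good. From then on, it returns to $\{D_s<b\}$ after each unit of time.

Finite pieces of orbits in $\Omega_n$ are uniform limits of late pieces of this trajectory. Hence these orbits meet $\{D_s\le b\}$ in every closed time interval of length one, and so do the limit paths obtained from them. Lemma 3 now gives $\Omega\subseteq E_s$ and $\lambda(s)\ge c$. ■

**Theorem 2** *Fix a game and numbers $c,\eta>0$. The following hold for all sufficiently small $\tau$.*

*(a) If $N\ge e^{c/\tau}$, every trajectory eventually remains within $\eta$ of $E_s$ for some $s$ with $\lambda(s)\ge c$.*

*(b) If $\lambda(s)>c$ and $1/\tau\le N\le e^{c/\tau}$, the trajectories from a nonempty open set remain within $\tau$ of $E_s$ forever.*

*(c) If $c>\lambda^\star$, there are $T$ and $\alpha_0>0$, independent of $\tau$ and $N$, with the following property. For $N\ge e^{c/\tau}$, every trajectory starting in $K$ is within $\eta$ of $E^\star$ at all times $t\ge T$. So is every run of the sampled algorithm from $K$ with $\alpha\le\alpha_0$, for as long as its rounds are typical.*

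*Consequently,*

$$\lim_{\tau\to0}\tau\ln N^\star(\tau)=\lambda^\star.$$

**Proof** (a) A sequence of counterexamples with $\tau_n\to0$ would have a subsequence along which $c_n$ converges in $[c,\infty]$. This contradicts Lemma 4.

(b) Let $v=a(s)$, and let $\beta$ be a barrier of height $c'>c$. Consider the box

$$Q_{s_p}\ge v-\tau\ \text{ for all }p,\qquad Q_i\le v-\beta_i+\tau\ \text{ for all }i.$$

It has nonempty interior and lies within $\tau$ of $E_s$. Inside it, $\delta_{s_p}\le2\tau$ and $\delta_i\ge\beta_i-2\tau$.

The teammates of $p$ play their parts of $s$ with probability at least $\rho=e^{-2k}/|S|$. Hence $u_{s_p}\ge v-Re^{-\rho/\tau}>v-\tau$ for small $\tau$. Next, if $r_p=i$ and $a(r)>v-\beta_i$, Implication 4 gives $D_r^{-p}\ge c'-2k\tau$. Therefore

$$u_i\le v-\beta_i+(R+\beta_i)\,|S|\,e^{2k-(c'-c)/\tau}<v-\beta_i+\tau.$$

The vector field points strictly inward on every face, so the box is forward invariant.

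(c) If the claim were false, there would be trajectories or typical runs with $\tau_n\to0$ and $\alpha_n\to0$ that are farther than $\eta$ from $E^\star$ at times $t_n\to\infty$. Pass to a subsequence with $c_n\to c'\in[c,\infty]$, shift $t_n$ to $0$, and extract a limit path on $(-\infty,0]$. Let $V$ be its level, defined with $c'$.

The level takes finitely many values. So there is an $s$ with $a(s)=\limsup_{t\to-\infty}V$ that has $D_s<c'$ at arbitrarily early times, and $V\le a(s)$ on some interval $(-\infty,t_1]$. Lemma 3 gives $\lambda(s)\ge c'>\lambda^\star$, so $s$ is optimal. But then $V\le a(s)$ on all of $(-\infty,0]$, and Lemma 3 gives $Q(0)\in E^\star$. This is a contradiction.

Finally, (a) with $c>\lambda^\star$ and $\eta<a^\star-\theta$ shows that $\limsup\tau\ln N^\star\le\lambda^\star$. If $\lambda^\star>0$, then (b) with $c<\lambda^\star$ gives the matching lower bound. If $\lambda^\star=0$, the lower bound follows from $N^\star\ge1$. ■

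Theorem 2 says that suboptimal solutions disappear in order of their lenient depth as $N$ increases. By part (c), once the exponent exceeds $\lambda^\star$, the sampled algorithm with a fixed small learning rate comes within $\eta$ of $E^\star$ in $\lceil T/\alpha\rceil$ rounds, with probability tending to 1 as $\tau\to0$.

## 5. Exact Lenience Thresholds for Two Agents

Throughout this section, $k=2$ and $d=d^\star>0$. Theorems 1 and 2 give $N^\star=e^{(d+o(1))/\tau}$. We now find the prefactor. In the theory of metastability, results of this precision are called Eyring–Kramers formulas (Bovier and den Hollander, 2015).

Regard joint actions as the edges of a bipartite graph on $I$, with payoffs $a_{ij}=a_{ji}$. In any expression involving $a_{ij}$, the actions $i$ and $j$ belong to different agents.

**Definition 3** *Let $U\subseteq I$ contain actions of both agents. Let $v$ be the largest payoff of an edge inside $U$, and put*

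$$h=v-d,\qquad b_i=\max_{j\in U}a_{ij}\quad(i\in I).$$

*The set $U$ is a **trap** if $v<a^\star$ and $U=\{i:b_i>h\}$. An action $i$ is then a **leader** if $b_i=v$, and a **gate** if $b_i=h$. An edge is **high** if it pays more than $h$. Let $\Gamma$ be the set of gates, and let $m_i$ be the number of leaders of the agent that owns $i$.*

No high edge leaves a trap. In particular, an action $i\in U$ never earns more than $b_i$. The gates are the actions that appear in a batch only occasionally when $N$ is near $e^{d/\tau}$.

Traps come in three types. Each type has a scale $f_U(\tau)$ and a condition under which a number $\kappa>0$ is called *admissible*.

**Type I.** Some high edge joins two gates. Here $f_U(\tau)=\tau$, and $\kappa$ is admissible if there is $\xi\in\mathbb R^\Gamma$ with

$$\xi_i>\kappa\sum_{j\in\Gamma}\frac{(a_{ij}-h)_+\,e^{\xi_j}}{m_j}\qquad\text{for all }i\in\Gamma. \tag{5}$$

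**Type II.** Some gate lies on a high edge, but no high edge joins two gates. Here $f_U(\tau)=1$, and $\kappa$ is admissible if

$$F_i(\kappa):=b_i+\int_{b_i}^\infty\Big(1-\exp\Big(-\kappa\sum_{j\in\Gamma:\,a_{ij}>y}\frac1{m_j}\Big)\Big)dy<h\qquad\text{for all }i\notin U\cup\Gamma. \tag{6}$$

**Type III.** No gate lies on a high edge. Here $f_U(\tau)=\ln(1/\tau)$, and $\kappa$ is admissible if there is a set $G$ with $\Gamma\subseteq G\subseteq I\setminus U$, no member of which lies on a high edge, such that

$$\kappa\sum_{j\in G:\,a_{ij}=h}\frac1{m_j}<1\qquad\text{for all }i\notin U\cup G. \tag{7}$$

Let $\kappa_U$ be the supremum of the admissible numbers. Every positive number below $\kappa_U$ is admissible. Inequality 5 is a finite analogue of the thermal ignition problem studied by Gelfand (1959).

**Lemma 5** *A trap exists, and $0<\kappa_U<\infty$ for every trap $U$.*

**Proof** Take $s$ with $d(s)=d$. The component constructed in the proof of Theorem 1, with $c=d$, is a trap.

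Small numbers are always admissible: use $\xi_i=1$ in Type I, $F_i(0)=b_i<h$ in Type II, and $G=\Gamma$ in Type III. It remains to bound them from above.

In Type I, take a high edge between gates $i$ and $j$, labeled so that $\xi_i\le\xi_j$. Inequality 5 gives $\kappa(a_{ij}-h)/m_j<\xi_je^{-\xi_j}\le1/e$.

In Type II, a high edge at a gate has its other end $i$ outside $U\cup\Gamma$. Then $F_i(\kappa)>h$ for large $\kappa$.

In Type III, an edge of payoff $v$ inside $U$ has depth at most $d$. So edges paying at least $h$ connect $U$ to an edge paying more than $v$, whose ends lie outside $U\cup G$. One of the connecting edges leaves $U\cup G$. It cannot leave from $U$, since its other end would then be a gate. It therefore leaves from $G$ and pays exactly $h$. Inequality 7 gives $\kappa<\max_jm_j$. ■

The next lemma shows that a trap holds the agents as long as their lenience is admissible.

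**Lemma 6** *Let $\kappa$ be admissible for a trap $U$. For all small $\tau$ and all $N$ with $1/\tau\le N\le\kappa f_U(\tau)e^{d/\tau}$, the trajectories from a nonempty open set fail.*

**Proof** We construct a forward invariant box

$$Q_i\ge v-\tau^2\ \text{ for leaders }i,\qquad Q_i\le g_i\ \text{ for all }i.$$

Set $g_i=v+\tau^2$ on $U$. Outside $U$, the bounds chosen below satisfy $g_i\le h+o(1)$. The box thus has nonempty interior, and trajectories that stay in it fail.

For $i\in U$ we have $u_i\le v<g_i$. Each leader $i$ earns $v$ with some leader $j$, and $x_j\ge e^{-2\tau}/|I|$ in the box. Since $N\ge1/\tau$, this gives $u_i>v-\tau^2$ for small $\tau$.

It remains to arrange $u_i<g_i$ outside $U$. In the box, for $i,j\notin U$,

$$Nx_j\le e^{\tau}\kappa f_U(\tau)\frac{e^{(g_j-h)/\tau}}{m_j},\qquad u_i\le b_i+\sum_{j\notin U}(a_{ij}-b_i)_+\,Nx_j. \tag{8}$$

The first bound keeps only the leaders in the Boltzmann denominator. The second bounds the largest excess over $b_i$ in a batch by the sum of the excesses. If $g_j$ is a constant below $h$, then $Nx_j$ is exponentially small in $1/\tau$.

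*Type I.* Take $g_i=h+\tau\xi_i$ on $\Gamma$, and $g_i=(b_i+h)/2$ outside $U\cup\Gamma$. For gates, Inequalities 5 and 8 give $u_i<g_i$. For the other actions, Inequality 8 gives $u_i\le b_i+O(\tau)<g_i$.

*Type II.* Take $g_i=h+\tau^2$ on $\Gamma$, and a constant $g_i\in(F_i(\kappa),h)$ outside $U\cup\Gamma$. No high edge joins two gates, so for a gate $u_i$ exceeds $h$ by at most an exponentially small amount. For the other actions and $y\ge b_i$,

$$NX_i(y)\le\kappa\sum_{j\in\Gamma:\,a_{ij}>y}\frac1{m_j}+o(1).$$

Since $N\ge1/\tau\to\infty$, Equation 1 gives $u_i\le F_i(\kappa)+o(1)<g_i$.

*Type III.* Choose $\gamma'<\gamma<1$, with $\gamma'$ larger than every left side of Inequality 7. Take $g_i=h+\tau^2$ on $G$, and $g_i=h-\tau^\gamma$ outside $U\cup G$. Members of $G$ lie on no high edge, so they have $u_i\le h<g_i$. Actions $j$ outside $U\cup G$ have $Nx_j=O(\tau^2)$, by Inequality 8.

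Let $i\notin U\cup G$. Its batch yields more than $h$ with probability $O(\tau^2)$. Since $b_i<h$, the probability $X$ that one play of $i$ yields at least $h$ satisfies $NX\le\gamma'\ln(1/\tau)$ for small $\tau$. Also $NX^2\to0$, because $N\ge1/\tau$. The whole batch therefore stays below $h$ with probability $(1-X)^N\ge\tau^{\gamma'}/2$. If $\sigma>0$ is the gap between $h$ and the next lower payoff, then

$$u_i\le h-\tfrac12\sigma\tau^{\gamma'}+O(\tau^2)<h-\tau^\gamma.$$

In each case the vector field points strictly inward on every face of the box. ■

We can now prove that traps are the only obstacle to success. Define

$$\bar N(\tau)=e^{d^\star/\tau}\max_{U\text{ a trap}}\kappa_Uf_U(\tau).$$

**Theorem 3** *Consider a two-agent game with $d^\star>0$, and let $0<\varepsilon<1$. For all sufficiently small $\tau$, every trajectory succeeds if $N\ge(1+\varepsilon)\bar N(\tau)$, and the trajectories from a nonempty open set fail if $1/\tau\le N\le(1-\varepsilon)\bar N(\tau)$. In particular,*

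$$N^\star(\tau)=(1+o(1))\,\bar N(\tau).$$

**Proof** The statement about failure follows from Lemma 6. Suppose that the statement about success is false. Then there are failing trajectories with $\tau_n\to0$ and $N_n\ge(1+\varepsilon)\bar N(\tau_n)$. We pass to subsequences freely, and often omit the index $n$.

We may assume that $c_n\to c\ge d$. By Lemma 4, the limit sets $\Omega_n$ approach $E_s$ for some $s$ with $\lambda(s)\ge c$. The trajectories fail, so $s$ is suboptimal, and Theorem 1 gives $c=d$. Put $v=a(s)$ and $h=v-d$.

Let $W_n$ be the $1/n$-neighborhood of $\Omega_n$. There, both agents have $M_p=v+o(1)$. For fixed $\eta>0$, Equation 3 gives the following, uniformly on $W_n$:

$$
\begin{aligned}
Q_j\ge h+\eta&\ \Longrightarrow\ \text{a batch of the teammate misses }j\text{ with probability }o(\tau),\\
Q_j\le h-\eta&\ \Longrightarrow\ \text{a batch of the teammate contains }j\text{ with probability }o(\tau).
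\end{aligned}\tag{9}
$$

Let $\ell_i$ and $L_i$ be the minimum and maximum of $Q_i$ on $\Omega_n$. We may assume that both converge. Since $\Omega_n$ is invariant, $u_i=Q_i$ at any point where either is attained. Define

$$U=\{i:\lim L_i>h\}.$$

*Step 1: every $i\in U$ lies on a high edge $ij$ with $\lim\ell_i>h$ and $\lim\ell_j>h$.*

Consider a point of $\Omega_n$ with $Q_i=L_i$. There $u_i=Q_i\ge h+3\eta$, for some fixed $\eta>0$. By the second line of Equation 9, some $j$ with $a_{ij}>h$ has $Q_j\ge h-o(1)$ at this point. Fix $j$ along a subsequence, and reduce $\eta$ so that $a_{ij}\ge h+3\eta$.

Follow the orbit of the point for time $\eta/R$. Throughout this time $Q_i\ge h+2\eta$, so $u_j\ge h+3\eta-o(1)$. At the end,

$$Q_j\ge h+3\eta(1-e^{-\eta/R})-o(1).$$

Hence, for some fixed $\eta'\in(0,\eta)$ and all large $n$, the set $\Omega_n$ meets the open set

$$H=\{Q_i>h+\eta',\ Q_j>h+\eta'\}.$$

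On $W_n\cap\overline H$, Equation 9 gives $u_i,u_j>h+\eta'$. So a trajectory cannot leave $H$ while it is in $W_n$. The $n$th trajectory eventually stays in $W_n$, and it visits $H$ at arbitrarily late times. Thus $\Omega_n\subseteq\overline H$, which proves the claim.

*Step 2: $U$ is a trap.*

The set $U$ contains both actions of $s$. Let $b_i=\max_{j\in U}a_{ij}$. By Step 1 and Equation 9, everywhere on $\Omega_n$ we have $\hat u_i\ge b_i$ except with probability $o(\tau)$. Hence

$$\ell_i\ge b_i-o(\tau)\qquad\text{for all }i. \tag{10}$$

It follows that $b_i\le v$ for all $i$, and $b_i\le h$ for $i\notin U$. Step 1 gives $b_i>h$ for $i\in U$. So $U$ is a trap with largest payoff $v$.

*Step 3: an inequality for the actions outside $U$.*

On $\Omega_n$ we have $Q_i\le b_i$ for $i\in U$, and $Q_i\le h+o(1)$ otherwise. The denominator of $x_j$ is therefore at most $(m_j+o(1))e^{v/\tau}$.

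Fix $\kappa$ with $\kappa_U<\kappa<(1+\varepsilon)\kappa_U$, and put $\xi_j=(\ell_j-h)/\tau$. For large $n$, everywhere on $\Omega_n$,

$$Nx_j\ge z_j:=\kappa f_U(\tau)\,e^{\xi_j}/m_j.$$

For gates, $\xi_j\ge-o(1)$ by Inequality 10. Now apply Equation 1 with $b=b_i$ at a point where $Q_i=\ell_i$, and use $(1-X)^N\le e^{-NX}$. For every $i\notin U$ this gives

$$h+o(1)\ \ge\ \ell_i\ \ge\ b_i+\int_{b_i}^\infty\Big(1-\exp\Big(-\sum_{j:\,a_{ij}>y}z_j\Big)\Big)dy-o(\tau). \tag{11}$$

*Step 4: every positive number below $\kappa$ is admissible.*

*Type I.* Let $i$ be a gate, so that $b_i=h$. Inequality 11 forces $z_j\to0$ whenever $a_{ij}>h$. We may thus linearize the integrand and divide by $\tau$. For a suitable sequence $\zeta_n\to0$, every gate $i$ satisfies

$$\xi_i+\zeta_n>(1-o(1))\,\kappa\sum_{j\in\Gamma}\frac{(a_{ij}-h)_+\,e^{\xi_j}}{m_j}.$$

The vector $(\xi_i+\zeta_n)_{i\in\Gamma}$ then satisfies Inequality 5 with $(1-o(1))\kappa$ in place of $\kappa$.

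*Type II.* Gates have $z_j\ge(\kappa-o(1))/m_j$. So Inequality 11 gives $F_i(\kappa)\le h$ for all $i\notin U\cup\Gamma$. Each such $F_i$ is either strictly increasing or constantly equal to $b_i<h$. Hence Inequality 6 holds for every smaller number.

*Type III.* We may assume that each $\xi_j$ converges in $[-\infty,\infty]$. Let $G=\{j\notin U:\lim\xi_j\ge0\}$. Then $G\supseteq\Gamma$, and

$$z_j\ge(\kappa-o(1))\ln(1/\tau)/m_j\qquad\text{for }j\in G.$$

If some $j\in G$ lay on a high edge $ij$, then $i\notin U$, and Inequality 11 would give $h\ge a_{ij}$. So no member of $G$ lies on a high edge. If the left side of Inequality 7 exceeded $1$ for some $i\notin U\cup G$, the integrand in Inequality 11 would be $1-o(\tau)$ on $[b_i,h)$. This would give $\ell_i\ge h-o(\tau)$, and so $i\in G$. Hence every left side is at most $1$, and Inequality 7 holds for every smaller number.

In all three cases $\kappa\le\kappa_U$, which contradicts the choice of $\kappa$. ■

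### 5.1 Thresholds in the Benchmark Domains

In Climb, the only trap consists of actions 2 and 3 of both agents, with $v=7$ and $h=0$. Each agent has one leader. The gates are the two actions numbered 1, and the edge between them pays 11. Inequality 5 becomes $\xi>11\kappa e^{\xi'}$ and $\xi'>11\kappa e^{\xi}$. Since $\max_\xi\xi e^{-\xi}=1/e$, this system is solvable exactly when $\kappa<1/(11e)$.

In Penalty, the only trap consists of the two actions numbered 2. Its four gates form two pairs, each joined by an edge that pays 10, and the same computation applies.

The last two games in the table show that the other types occur. In both, the only trap consists of the first row and first column, $h=0$, and the only gate is the second column. In the $2\times2$ game, Inequality 6 for the second row reads $-1+3(1-e^{-\kappa})<0$. In the $2\times3$ game, $G$ must equal $\Gamma$, and Inequality 7 for the second row reads $\kappa<1$.

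| Game | $d^\star$ | Type | $N^\star(\tau)$ is asymptotic to |
|---|---|---|---|
| Climb | 7 | I | $\dfrac{\tau}{11e}\,e^{7/\tau}$ |
| Penalty | 2 | I | $\dfrac{\tau}{10e}\,e^{2/\tau}$ |
| $\begin{bmatrix}1&0\\-1&2\end{bmatrix}$ | 1 | II | $\ln(3/2)\,e^{1/\tau}$ |
| $\begin{bmatrix}1&0&-1\\-1&0&2\end{bmatrix}$ | 1 | III | $\ln(1/\tau)\,e^{1/\tau}$ |

Type II is the generic case. Types I and III each require two edges of payoff $h$, the latter by the proof of Lemma 5. So if all payoffs are distinct, every trap is of Type II and has a single gate $j$, and Inequality 6 gives

$$\kappa_U=\min_{i:\,a_{ij}>h}\ \ln\frac{a_{ij}-b_i}{a_{ij}-h}.$$

## 6. Discussion and Conclusions

At low temperature, lenience and exploration act through the single quantity $\tau\ln N$. Two lenient Q-learners escape the suboptimal solutions whose depth is below this quantity, and can be held by those whose depth is above it. Larger teams obey the same law with the lenient depth, which may be as large as $(k-1)d^\star$ or an arbitrarily small fraction of $d^\star$.

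The three prefactors correspond to three ways out of a trap. In Type I, two rarely played actions raise each other's values, and the feedback runs away while each still appears in only a fraction of order $\tau$ of the batches. In Type II, a gate must appear in a constant fraction of the batches to make a new action attractive. In Type III, the agents must cross a plateau, and the gates must appear in nearly every batch.

The results also put the basins computed by Panait et al. (2008) in perspective. A few samples already shrink the suboptimal basin in Climb considerably, but removing it is far more expensive. At their temperature $\tau=0.01$, the asymptotic formula evaluates to about $10^{300}$. The penalties of $-30$, which are what make Climb deceptive for averaging learners, do not appear in the formula at all. For a guarantee from every initial condition, raising the temperature is much cheaper than adding lenience: doubling $\tau$ roughly takes the square root of the required $N$.

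The analysis has limits. It is asymptotic in $\tau$ for a fixed game, and it assumes deterministic payoffs and equal update rates for all actions. The exact prefactors are proved for the EGT model, while only Theorem 2(c) covers the sampled algorithm. When there are several optima, as in Penalty, success means that the agents learn the optimal value, and they may still fail to choose the same optimum. Natural next steps are the prefactor for three or more agents, teams with unequal lenience, and games with multiple states.

## References

Michel Benaïm, Josef Hofbauer, and Sylvain Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44(1):328–348, 2005.

Daan Bloembergen, Michael Kaisers, and Karl Tuyls. Empirical and theoretical support for lenient learning. In *Proceedings of the International Conference on Autonomous Agents and Multiagent Systems*, 2011.

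Anton Bovier and Frank den Hollander. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.

Caroline Claus and Craig Boutilier. The dynamics of reinforcement learning in cooperative multiagent systems. In *Proceedings of the National Conference on Artificial Intelligence*, pages 746–752, 1998.

Edward Farhi, Jeffrey Goldstone, and Sam Gutmann. Quantum adiabatic evolution algorithms versus simulated annealing. arXiv:quant-ph/0201031, 2002.

Israel M. Gelfand. Some problems in the theory of quasi-linear equations. *Uspekhi Matematicheskikh Nauk*, 14(2):87–158, 1959.

Bruce Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13(2):311–329, 1988.

Ardeshir Kianercy and Aram Galstyan. Dynamics of Boltzmann Q-learning in two-player two-action games. *Physical Review E*, 85:041145, 2012.

Martin Lauer and Martin Riedmiller. An algorithm for distributed reinforcement learning in cooperative multi-agent systems. In *Proceedings of the International Conference on Machine Learning*, pages 535–542, 2000.

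Stefanos Leonardos and Georgios Piliouras. Exploration-exploitation in multi-agent learning: Catastrophe theory meets game theory. *Artificial Intelligence*, 304:103653, 2022.

Zhiyuan Li. A unified perspective on cooperative multi-agent reinforcement learning. arXiv:2612.35016, 2026.

Gregory Palmer, Karl Tuyls, Daan Bloembergen, and Rahul Savani. Lenient multi-agent deep reinforcement learning. In *Proceedings of the International Conference on Autonomous Agents and Multiagent Systems*, 2018.

Liviu Panait, Karl Tuyls, and Sean Luke. Theoretical advantages of lenient learners: An evolutionary game theoretic perspective. *Journal of Machine Learning Research*, 9:423–457, 2008.

Karl Tuyls, Katja Verbeeck, and Tom Lenaerts. A selection-mutation model for Q-learning in multi-agent systems. In *Proceedings of the International Joint Conference on Autonomous Agents and Multiagent Systems*, 2003.

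Ermo Wei and Sean Luke. Lenient learning in independent-learner stochastic cooperative games. *Journal of Machine Learning Research*, 17:1–42, 2016.

R. Paul Wiegand. *An Analysis of Cooperative Coevolutionary Algorithms*. PhD thesis, George Mason University, 2004.

Runyu Zhang, Na Li, Asuman Ozdaglar, Jeff Shamma, and Gioele Zardini. Optimism as risk-seeking in multi-agent reinforcement learning. arXiv:2509.24047, 2025.
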